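\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\MV}{{\rm MV}}
\newcommand{\FMV}{{\rm FMV}}

\begin{document}

\title{The Minimax Threshold for Screening under Polynomial Interactions, and the Optimality of Fused Mean-variance Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: We determine how weak a feature can be and still be found by screening when the regression function is an unknown polynomial in $p\ge n^3$ independent features. Neither heredity nor a marginal signal is assumed. Let the polynomial have $s$ terms, total degree $d\ge2$ and degree $r$ in each feature, and put $m=\min(r,d-1)$, $N=n/\log p$ and $\kappa=\min(1,s/N)$. Over all procedures, the minimax threshold for the total effect of a feature has order $\min\{\kappa,\kappa^{1-1/m}N^{-1/(2m)}\}$ if the features take more than $2m$ values, and order $\kappa$ otherwise. In the first case, once $s\ge N$, no joint analysis improves on the rate of a marginal fused mean-variance filter. This filter has no tuning parameter, and it keeps its rate under every error distribution and every increasing transformation of the response. For log-concave features we also find the dependence on the degree, up to absolute constants. For Gaussian features and unrestricted polynomials the threshold is $\min\{1,d\,N^{-1/(2d-2)}\}$, so screening breaks down at degree $\log N/(2\log\log N)$.

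\medskip
\noindent{\sl Some key words}: Fused mean-variance filter; Interaction; Minimax lower bound; Slicing; Sure screening property; Total effect.

\section{Introduction}

Feature screening reduces a regression with far more features than observations by scoring the features one at a time. Fan \& Lv (2008) used Pearson correlation in linear models. Zhu et al. (2011) and Li, Zhong \& Zhu (2012) introduced scores that need no working model. Cui, Li \& Zhong (2015) proposed the mean-variance (MV) index for a categorical response, and Mai \& Zou (2015) treated a continuous response by fusing several slicings of it. Yan \& Tang (2016) combined the last two ideas in the fused mean-variance (FMV) filter.

The sure screening theorems for these methods assume that important features have large marginal scores. They therefore do not say how weak a feature may be in the joint model, or how much is lost by examining it marginally. The questions left by Yan \& Tang (2016), on the best slice scheme and on iterating the filter, depend on these two points.

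The difficulty is greatest when features interact. Hao \& Zhang (2014) rely on heredity, which requires interacting features to have main effects. Par\'e et al. (2010), Jiang \& Liu (2014), Fan et al. (2016) and Kong et al. (2017) avoid heredity by using second moments. For independent standard normal features and pairwise products, Proposition 1 of Fan et al. (2016) shows that $\cov(X_j^2,Y^2)$ is twice the total effect of $X_j$. In that model, the exponent of our upper bound for $m=1$ is implicit in their identity. Andoni et al. (2014) learn sparse polynomials of any degree by correlating the squared response with orthogonal polynomials, using a sample size that grows with the number of terms. Chen \& Meka (2020) learn polynomials of a few Gaussian projections when $n>p$. We take the use of second moments from this literature. In sparse linear models the threshold for a squared coefficient is of order $\log p/n$ (Wainwright, 2009). To our knowledge, the minimax threshold under polynomial interactions has not been determined.

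This article determines it. With the notation of the abstract, the results are as follows.
(i) The marginal signal condition can be proved. If the features take more than $2m$ values, the MV score is at least a constant times the $2m$th power of the total effect, and the constant does not depend on $p$ or $s$.
(ii) A fused filter therefore retains every feature whose total effect exceeds a constant times $N^{-1/(2m)}$. For smooth errors, so does the original FMV filter with a bounded number of slices.
(iii) No procedure has a better rate once $s\ge N$, whatever its computing cost. For smaller $s$, one fit followed by one screening of the residuals is optimal.
(iv) If the features take at most $2m$ values, the threshold is $\kappa$, which does not tend to zero when $s\ge N$.
(v) For log-concave features the threshold is obtained uniformly in the degree.

Section 2 defines the filters, and Section 3 states the theorems. Section 4 explains the exponent through a cubic model. Section 5 discusses the scope of the results. All proofs are in the Appendix.

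\section{Method}

\subsection{Motivation}

Let $Y$ be the response and $X=(X_1,\ldots,X_p)$ the features. Write $F_j$ for the distribution function of $X_j$, and $\|\cdot\|_{F_j}$ for the norm of $L^2(dF_j)$. Suppose that the range of $Y$ is cut into slices of probabilities $\pi_l$, and that $F_{jl}$ is the distribution function of $X_j$ in slice $l$. The MV index of this slicing is $\sum_l\pi_l\|F_{jl}-F_j\|_{F_j}^2$. For the two slices $\{Y\le y\}$ and $\{Y>y\}$ it equals
\begin{equation}\label{mv}
\MV_j(y)=\pi_1\pi_2\|F_{j1}-F_{j2}\|_{F_j}^2=\frac{\|H_j(\cdot,y)\|_{F_j}^2}{\pi_1\pi_2},
\end{equation}
where $H_j(x,y)=\cov\{I(X_j\le x),I(Y\le y)\}$. We set $\MV_j(y)=0$ if $\pi_1\pi_2=0$, and fuse the two-slice schemes by
$$\omega_j=\sup_y\MV_j(y).$$

The importance of a feature should be defined by the joint model. For a regression function $f$ we use the total effect (Homma \& Saltelli, 1996)
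$$\theta_j=E[\var\{f(X)\mid X_{-j}\}],$$
where $X_{-j}$ collects the other features. This is the increase in the best mean squared error for predicting $f(X)$ when $X_j$ is withheld. It includes all interactions involving $X_j$. Put $\D_t=\{j:\theta_j>t\}$, so that $\D_0$ is the active set. The aim is to retain $\D_t$ with $t$ as small as possible.

\subsection{Estimation procedure}

Given $n$ independent copies of $(X,Y)$, let $\widehat H_j$, $\widehat\MV_j(y)$ and $\widehat\omega_j$ be the above quantities computed from the empirical distribution. Statistics maximized over a cut point are familiar from change-point analysis (Carlstein, 1988). With $N=n/\log p$, select
\begin{equation}\label{rule}
\widehat\D=\{j:\widehat\omega_j\ge5/N\}.
\end{equation}
This rule uses only ranks, and its cost is linear in $p$.

We also study the filter of Yan \& Tang (2016). Order the sample by $Y$ and cut it after positions $\lfloor ln/k\rfloor$, $l=1,\ldots,k-1$. Let $\widehat\MV_j^{(k)}$ be the empirical MV index of these $k$ slices. Their score, with at most $S$ slices, is
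$$\widehat\FMV_j=\sum_{k=3}^S\widehat\MV_j^{(k)}.$$

\section{Theoretical properties}

Fix integers $d\ge2$ and $1\le r\le d$, and let
$$m=\min(r,d-1).$$
Thus $m=d-1$ for general polynomials of degree $d$, and $m=1$ for multilinear interactions of any order. We write $\|U\|_q=(E|U|^q)^{1/q}$ and use three conditions.

\begin{itemize}
\item[(C1)] The features are independent with a common law $\nu$ that has mean zero, variance one and finite moments of all orders.
\item[(C2)] $Y=T\{f(X)+\epsilon\}$, where $T$ is strictly increasing and $\epsilon$ is independent of $X$. The function $f$ is a polynomial of total degree at most $d$ and of degree at most $r$ in each feature, with $\var f(X)\le1$.
\item[(C3)] The support of $\nu$ has more than $2m$ points.
\end{itemize}

The error may be absent, discrete or without a mean. The polynomial may involve every feature. Condition (C3) holds for all continuous laws. Since the filters use ranks, the features may also be observed through unknown strictly increasing transformations.

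\begin{theorem}[Marginal Signal]
{\rm (i)} Assume (C1)--(C3). There is $c>0$, depending only on $d$, $\nu$ and the law of $\epsilon$, such that for every $v\in(0,1]$ with $\var f(X)\le v$,
$$\omega_j\ge c\,v^2(\theta_j/v)^{2m},\qquad j=1,\ldots,p.$$
In particular, $\omega_j\ge c\,\theta_j^{2m}$.

{\rm (ii)} Assume (C1) and (C2), with $\nu$ log-concave and $\|\epsilon\|_6\le2$. For an absolute constant $C$,
$$\theta_j\le C\,(d/\|X_1\|_d)^2\,\omega_j^{1/(2d-2)},\qquad j=1,\ldots,p.$$
\end{theorem}

\begin{theorem}[Sure Screening Property]
Let $p\ge n\ge9$ and $t=CN^{-1/(2m)}$, where $C$ is a sufficiently large constant depending only on $d$, $\nu$ and the law of $\epsilon$. Each conclusion below holds with probability at least $1-9/p$.

{\rm (i)} Under (C1)--(C3), $\D_t\subset\widehat\D\subset\D_0$ and $|\widehat\D|\le N\log n$.

{\rm (ii)} Assume in addition that $\epsilon$ has a positive density whose first $2m$ derivatives are continuous and integrable. There is $S_0$, depending only on $d$, $\nu$ and this density, such that for $S_0\le S\le n$ the $\lceil N\log n\rceil$ features with the largest $\widehat\FMV_j$ include $\D_t$. Here $C$ also depends on $S$.

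{\rm (iii)} Let $X\sim\mathcal N(0,\Sigma)$ with any known nonsingular $\Sigma$, and let (C2) hold with $r=d$. If (\ref{rule}) is applied to the coordinates of $\Sigma^{-1}X$, then $\D_t\subset\widehat\D\subset\D_0$, with $C$ not depending on $\Sigma$.
\end{theorem}

In parts (i) and (iii), every feature of $\D_t$ is in particular ranked above every inactive feature.

We next compare these filters with all procedures. For this purpose take $T$ to be the identity and $\epsilon\sim\mathcal N(0,1)$, and assume (C1). For $s\in\{1,2,\ldots,\infty\}$, let $\mathcal F_s$ consist of the polynomials in (C2) with at most $s$ nonconstant monomials. Define the minimax threshold
$$\theta^*=\inf\Big\{t>0:\ \inf_{f\in\mathcal F_s}\PP_f(\D_t\subset\widetilde\D)\ge\tfrac12\ \mbox{ for some }\widetilde\D\mbox{ with }|\widetilde\D|\le n\Big\}.$$
Here $\widetilde\D$ is any function of the whole sample, possibly randomized, and it may use $d,r,s$ and $\nu$. Since $\D_1$ is empty, $\theta^*\le1$.

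\begin{theorem}[Minimax Threshold]
Let $n\ge n_0$ and $n^3\le p\le e^n$. If (C3) holds, then
$$\theta^*\asymp\begin{cases}
s/N,& s\le N^{1/2},\\
(s/N)^{1-1/m}\,N^{-1/(2m)},& N^{1/2}\le s\le N,\\
N^{-1/(2m)},& s\ge N.
\end{cases}$$
If (C3) fails, then $\theta^*\asymp\min(1,s/N)$. The implied constants and $n_0$ depend only on $d$ and $\nu$.
\end{theorem}

In the third regime the marginal filters of Theorem 2(i) and (ii) attain the threshold. The lower bound there uses at most $2\lceil N\rceil+1$ active features, so it holds even when the whole active set would fit into the selected list. When $s$ is smaller than a constant times $N$, the threshold is attained as follows. Fit $f$ by best subset least squares on half of the sample, apply (\ref{rule}) to the residuals of the other half, and report the features found in either step.

The last theorem lets the degree grow.

\begin{theorem}[Dependence on the Degree]
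Let $\nu$ be log-concave, $r=d$, $s=\infty$, $n\ge n_0$ and $n^3\le p\le e^n$. Then
$$\theta^*\asymp\min\Big\{1,\ \Big(\frac{d}{\|X_1\|_d}\Big)^2\Big(\frac{\log p}{n}\Big)^{1/(2d-2)}\Big\},$$
where $n_0$ and the implied constants are absolute. The rule (\ref{rule}) attains this threshold for all $d$ and $\nu$ simultaneously.
\end{theorem}

The factor $(d/\|X_1\|_d)^2$ has order $d$ for Gaussian features, $d^2$ for uniform features and $1$ for Laplace features. Let $N\to\infty$ and $d\sim\gamma\log N/\log\log N$. For Gaussian features, $\theta^*\to0$ if $\gamma<1/2$, and $\theta^*$ stays away from zero if $\gamma>1/2$. For uniform features the transition is at $\gamma=1/4$. For Laplace features, $\theta^*\to0$ exactly when $d=o(\log N)$.

\section{An example}

Let the features and the error be independent standard normal variables. For $0<\rho\le1$ consider
$$Y=\tfrac12\{(1-\rho^2X_1^2)X_2+\sqrt2\,\rho X_1X_3\}+\epsilon .$$
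Here $d=3$, $m=2$ and $\theta_1=(\rho^2+\rho^4)/2$. Since $(1-z^2)^2+2z^2=1+z^4$,
$$Y\mid X_1\sim\mathcal N\{0,(5+\rho^4X_1^4)/4\}.$$
As $X_1$ varies, the coefficient vector of $(X_2,X_3)$ turns while its length hardly changes. The total effect measures the turning, whereas the marginal law shows only the length. The mutual information of $X_1$ and $Y$ is $O(\rho^8)$, so Pinsker's inequality gives $\omega_1=O(\theta_1^4)$. This matches Theorem 1.

A joint analysis of this model would find $X_2$ and $X_3$ and then detect the turning. Now replace each of them by a normalized sum of a large multiple of $N$ features at unknown positions. These sums cannot be learned from $n$ observations, and they act as additional noise. Essentially only the marginal information about $X_1$ remains. Lemma 4 makes this precise.

The support condition matters for genotypes, which take three values. For products of allele counts of any fixed order, $m=1$ and the threshold for $s\ge N$ is $N^{-1/2}$. If squared counts may also enter interactions, then $m=2$ and (C3) fails. A feature with a total effect of constant order can then escape every procedure. For binary features this already happens with pairwise interactions.

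\section{Discussion}

For polynomial models, the results address both questions of Yan \& Tang (2016) at the level of rates. Under (C3) and without strong sparsity, two slices with a free cut point suffice for every error law, and a bounded number of quantile slices suffices for smooth errors. No other slicing and no iteration improves the minimax rate when $s\ge N$. When $s$ is smaller, a single round of fitting and rescreening obtains all of the possible gain.

The fitting step is model-based, and we do not claim that it can be computed quickly. The minimax statements concern independent features, and Theorem 2(iii) requires the covariance to be known. The leading constants remain open. Some restriction on $f$ is unavoidable: by Theorem 4, no procedure has a vanishing threshold over polynomials of all degrees.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

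The constants $c,C$ may change from line to line. Besides textbook inequalities, we use the following results.

\begin{itemize}
\item[(F1)] An empirical distribution function based on $k$ observations satisfies $\PP(k\|\widehat F-F\|_\infty^2>z)\le2e^{-2z}$ (Massart, 1990).
\item[(F2)] If a polynomial of degree at most $d$ is bounded by one on $[-R,R]$, its coefficient of $x^l$ is at most $(d/R)^l/l!$ in modulus. This follows from V. Markov's coefficient theorem (Rivlin, 1990). Taking inner products extends it to coefficients in a Hilbert space.
\item[(F3)] A polynomial $A$ of degree at most $d$ in a log-concave random vector satisfies $\|A\|_q\le(Cq/q')^d\|A\|_{q'}$ for $q\ge q'\ge1$, with $C$ absolute (Carbery \& Wright, 2001). A log-concave density on the line with mean zero and variance one is at least $1/8$ at zero (Lov\'asz \& Vempala, 2007).
\item[(F4)] Let $Z$ be the normalized sum of $k$ independent copies of a standardized variable with fourth moment $\mu_4$. Then $Z$ can be coupled with a standard normal $Z'$ so that $E(Z-Z')^2\le C\mu_4/k$, with $C$ absolute (Rio, 2009).
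\end{itemize}

Below, $\xi$ denotes a variable with law $\nu$, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

\begin{lemma}
Under (C1), for $q\ge2$, every polynomial $A$ of degree at most $d$ in the features satisfies $\|A\|_q\le C\|A\|_2$, where $C$ depends only on $d,q,\nu$.
\end{lemma}

\noindent{\bf Proof of Lemma 1}
This standard fact follows by induction on $d$. Expand $A$ in products of the orthonormal polynomials $e_l$ of $\nu$, and group the terms by their last feature. This gives $A-EA=\sum_j\sum_{1\le l\le d}e_l(X_j)A_{jl}$, where $A_{jl}$ has degree at most $d-1$ in $X_1,\ldots,X_{j-1}$. The terms indexed by $j$ are martingale differences. The inequalities of Burkholder and Minkowski, independence and the induction hypothesis give
$$\|A-EA\|_q^2\le C\sum_{j,l}\|A_{jl}\|_q^2\le C\sum_{j,l}\|A_{jl}\|_2^2=C\,\var A.\eqno\Box$$

\begin{lemma}
Let $H(x,w)=\cov\{I(\xi\le x),I(W\le w)\}$. Let $g$ be left-continuous and of bounded variation, or let $g(w)=w^b$ with $b\in\{1,2\}$ and $EW^2<\infty$. Suppose that $\psi(x)=E\{g(W)\mid\xi=x\}-Eg(W)$ is given by a continuous function, and put
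$$\Delta=\int\|H(\cdot,w)\|_\nu\,|dg(w)|.$$
If $I_1<I_2<I_3$ are disjoint bounded intervals, each of $\nu$-mass at least $\beta$, then $|\psi(x)|\le2\beta^{-3/2}\Delta$ at some point of their convex hull. If $\nu$ has finite support with all masses at least $\beta$, the same bound holds at every atom.
\end{lemma}

\noindent{\bf Proof of Lemma 2}
By Fubini's theorem,
$$\Psi(x):=\int_{(-\infty,x]}\psi\,d\nu=\cov\{I(\xi\le x),g(W)\}=-\int H(x,w)\,dg(w).$$
Hence $\|\Psi\|_\nu\le\Delta$. There are thus $x'\in I_1$ and $x''\in I_3$ at which $|\Psi|\le\beta^{-1/2}\Delta$. The interval $(x',x'']$ contains $I_2$, so the $\nu$-average of $\psi$ over it is at most $2\beta^{-3/2}\Delta$ in modulus. By continuity, $\psi$ takes this value in $[x',x'']$. For finite support, use the jump of $\Psi$ at each atom. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem 1(i)}
Fix $j$ and put $\xi=X_j$. Absorb $Ef(X)$ into $T$, so that $Ef(X)=0$, and let $W=f(X)+\epsilon$, with distribution function $F_W$. By (\ref{mv}),
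\begin{equation}\label{H}
\|H(\cdot,w)\|_\nu^2\le\omega_jF_W(w)\{1-F_W(w)\}.
\end{equation}
Until $L$ is fixed in Step 4, all constants depend only on $d$ and $\nu$.

{\sl Step 1: a scale for the feature.} Write
$$f(X)=\sqrt v\,P(\xi),\qquad P(x)=\sum_{l=0}^{m+1}A_lx^l,$$
where the $A_l$ are polynomials in $X_{-j}$. The coefficient $A_{m+1}$ is nonrandom: it is zero if $r<d$, and it multiplies $\xi^d$ if $r=d$. Since $m+1\le2m$, Condition (C3) makes $1,x,\ldots,x^{m+1}$ linearly independent in $L^2(\nu)$. Thus $EP(\xi)^2\le1$ implies $\|A_l\|_2\le C$ for all $l$. Put
$$\rho=\max_{1\le l\le m+1}\|A_l\|_2^{1/l}\le C.$$
Then
\begin{equation}\label{rho}
\theta_j/v\le E\{P(\xi)-P(0)\}^2\le C\rho^2,
\end{equation}
and we may assume $\rho>0$.

If $\nu$ has infinite support, fix $4(2m+1)$ disjoint bounded intervals of positive length and positive mass. Let $I$ be a compact interval containing them, or containing the support if that is finite. Lemma 1 gives
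\begin{equation}\label{Pder}
\|P^{(l)}(x)\|_{2m+2}\le C\rho^l,\qquad x\in I,\quad 0\le l\le2m.
\end{equation}

{\sl Step 2: bounded substitutes for two moments.} Fix a smooth function $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Take $L$ so large that $\eta=L^{-1}+\PP(|\epsilon|>L/2)<1$. Define $g_1,g_2$, up to constants, by
$$g_1'(w)=\chi(w/L),\qquad g_2'(w)=(w-w_0)\chi(w/L),$$
where $w_0=E\{\epsilon\chi(\epsilon/L)\}/E\chi(\epsilon/L)$. Then $|w_0|\le2L$, $Eg_2'(\epsilon)=0$, and both functions have total variation at most $16L^2$. For $b=1,2$ set
$$\Gamma_b(z)=v^{-b/2}Eg_b(\sqrt v\,z+\epsilon)-z^b/b.$$
We claim that
\begin{equation}\label{Gamma}
|\Gamma_b^{(l)}(z)|\le C\eta(1+z^2),\qquad 1\le l\le2m.
\end{equation}
For $l>b$, this follows from $\|g_b^{(l)}\|_\infty\le C/L$ and $v\le1$. For $l=b$, the function $g_b^{(b)}$ is bounded by $C$ and equals one on $[-L,L]$. Therefore
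$$|\Gamma_b^{(b)}(z)|\le C\,\PP(|\sqrt v\,z+\epsilon|>L)\le C\eta(1+|z|).$$
The remaining case $b=2$, $l=1$ follows by integration, because $\Gamma_2'(0)=0$.

Let $\gamma_b(x)=E\Gamma_b\{P(x)\}$. Its $k$th derivative is a finite linear combination of terms $E[\Gamma_b^{(l)}\{P(x)\}\prod_{i=1}^lP^{(k_i)}(x)]$ with $k_i\ge1$ and $\sum k_i=k$. H\"older's inequality, (\ref{Pder}) and (\ref{Gamma}) yield
\begin{equation}\label{gamma}
|\gamma_b^{(k)}(x)|\le C\eta\rho^k,\qquad x\in I,\quad1\le k\le2m.
\end{equation}
The factor $\rho^k$ will allow a truncation level $L$ that does not depend on the signal.

{\sl Step 3: coefficients of the conditional moments.} Put $M_b(x)=EP(x)^b/b=\sum_kM_{bk}x^k$. Then
$$M_b(x)+\gamma_b(x)=v^{-b/2}E\{g_b(W)\mid\xi=x\}.$$
Apply Lemma 2 and (\ref{H}) to the first three intervals in each consecutive block of four, or to $2m+1$ atoms. For each $b$ we obtain points $x_0<\cdots<x_{2m}$ in $I$, with gaps at least $c$, at which $M_b+\gamma_b$ is within $CL^2\sqrt{\omega_j}/v$ of one constant. Its divided differences of orders $1,\ldots,2m$ obey a bound of the same form. The divided difference of $\gamma_b$ of order $k$ is at most $C\eta\rho^k$, by (\ref{gamma}). Set
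$$\zeta=\eta+\frac{L^2\sqrt{\omega_j}}{v\rho^{2m}}.$$
Since $\rho\le C$, we conclude that
\begin{equation}\label{dd}
|M_b[x_0,\ldots,x_k]|\le C\zeta\rho^k,\qquad1\le k\le2m.
\end{equation}

Now $M_b[x_0,\ldots,x_k]$ equals $M_{bk}$ plus a linear combination, with bounded weights, of the $M_{bl}$ with $l>k$. The degree of $M_1$ is at most $m+1\le2m$, so (\ref{dd}) gives $|A_{m+1}|=|M_{1,m+1}|\le C\zeta\rho^{m+1}$. The coefficients of $M_2$ of orders $2m+2$ and $2m+1$ are $A_{m+1}^2/2$ and $A_{m+1}EA_m$. They therefore satisfy $|M_{2k}|\le C\zeta\rho^k$. Downward induction in (\ref{dd}) extends this bound to every $k\ge1$.

{\sl Step 4: extrapolation.} For $z\ge1$, Step 3 gives
$$\sup_{|x|\le z/\rho}EP(x)^2\le C+C\zeta z^{2m+2}.$$
Some $l\ge1$ has $\|A_l\|_2=\rho^l$, so by (F2) the left side is at least $cz^2$. Taking $z$ to be a large constant shows that $\zeta\ge c_1$, where $c_1>0$ depends only on $d$ and $\nu$. Now fix $L$ so that $\eta\le c_1/4$. Then $\sqrt{\omega_j}\ge c_1v\rho^{2m}/(2L^2)$, and (\ref{rho}) completes the proof. \hfill$\Box$

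\medskip
\noindent{\bf Proof of Theorem 1(ii)}
All constants in this proof are absolute. We may take $r=d$ and $m=d-1$. Center both $f(X)$ and $\epsilon$, and keep the preceding notation with $v=1$. Put $a=\|\xi\|_d$ and take any $\delta\in(\sqrt{\omega_j},1]$. By (F3), $1\le a\le Cd$, $\|\xi\|_{2d}\le Ca$ and $\|W\|_6\le C^d$.

The Paley--Zygmund inequality gives $\PP(|\xi|\ge a/2)\ge C_1^{-d}$, and Markov's inequality gives $\PP(|\xi|>2C_1a)\le C_1^{-d}/2$. The density of $\xi$ is thus at least $C^{-d}/a$ at some point of modulus at least $a/2$. Suppose that this point is positive; the other case is symmetric. By log-concavity and the bound at zero in (F3), the density is at least $C^{-d}/a$ throughout $[0,a/2]$.

We shall use the following interpolation bound twice. Let a polynomial $\Pi$ of degree at most $k$ be bounded by one at $k+1$ points of $[0,a/2]$ whose gaps are at least $h=a/\{8(k+1)\}$. For $R\ge a$, Lagrange's formula gives
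\begin{equation}\label{lag}
\sup_{|x|\le R}|\Pi(x)|\le\sum_{i=0}^k\frac{(2R/h)^k}{i!\,(k-i)!}\le(CR/a)^k.
\end{equation}

For $b=1,2$, let $\psi_b(x)=E(W^b\mid\xi=x)-EW^b$, a polynomial of degree at most $bd$. We have $F_W(w)\{1-F_W(w)\}\le\min(1,\|W\|_6^6/w^6)$. By (\ref{H}), the quantity $\Delta$ of Lemma 2 is therefore at most $C^d\delta$ for $g(w)=w^b$. Take $k=2d$ and cut $[0,a/2]$ into $4(k+1)$ intervals of length $h$. Each has mass at least $C^{-d}$. Lemma 2, applied in blocks of four, and (\ref{lag}) with $R=a$ give $|\psi_b|\le C^d\delta$ on $[-a,a]$.

Because $A_d$ is nonrandom, the polynomial
$$V(x)=\psi_2(x)-\psi_1(x)^2=\var P(x)-\var f(X)$$
has degree at most $2m$. So does $\psi_1$, as $d\le2m$. Both are bounded by $C^d\delta$ on $[0,a/2]$. Using (\ref{lag}) with $k=2m$ and equally spaced points, we find
$$\sup_{|x|\le R}\max\{|V(x)|,|\psi_1(x)|\}\le\delta(C_2R/a)^{2m},\qquad R\ge a.$$

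Put $R=a\delta^{-1/(2m)}/C_2$. Suppose first that $R\ge C_3d$, with $C_3$ a large constant. Then $R\ge a$, and $EP(x)^2=\var f(X)+V(x)+\psi_1(x)^2\le3$ on $[-R,R]$. By (F2) and $\|\xi\|_{2l}\le Cl$,
$$\sqrt{\theta_j}\le\sum_{l\ge1}\|A_l\|_2\|\xi\|_{2l}^l\le\sqrt3\sum_{l\ge1}\frac{(Cld/R)^l}{l!}\le\frac{Cd}{R}.$$
If $R<C_3d$, the final bound holds because $\theta_j\le1$. In both cases $\theta_j\le C(d/a)^2\delta^{1/m}$. Let $\delta$ decrease to $\sqrt{\omega_j}$. \hfill$\Box$

\begin{lemma}
Let $p\ge n\ge9$, and let $(X,Y)$ have any distribution.

{\rm (i)} For fixed $j$ and $y$, with probability at least $1-7\exp\{-n\MV_j(y)/64\}$, we have $\widehat\MV_j(y)\ge\MV_j(y)/20$ and $\widehat\pi_1\widehat\pi_2\ge\pi_1\pi_2/4$.

{\rm (ii)} With probability at least $1-1/p$, $\widehat\D$ contains no feature that is independent of $Y$.

{\rm (iii)} If the features are independent, then $|\widehat\D|<N\log n$ with probability at least $1-1/p$.
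\end{lemma}

\noindent{\bf Proof of Lemma 3}
(i) Put $z=\|F_{j1}-F_{j2}\|_{F_j}\le1$. By Chernoff's inequality, $\widehat\pi_l\ge\pi_l/2$ except with probability $e^{-n\pi_l/8}$, and $\|F_{j1}-F_{j2}\|^2_{\widehat F_j}\ge z^2/2$ except with probability $e^{-nz^2/8}$. Given slice labels with $\widehat\pi_l\ge\pi_l/2$, (F1) gives $\|\widehat F_{jl}-F_{jl}\|_\infty\le z/8$ except with probability $2e^{-n\pi_lz^2/64}$. On all these events,
$$\widehat\MV_j(y)\ge\tfrac14\pi_1\pi_2z^2(2^{-1/2}-1/4)^2\ge\MV_j(y)/20.$$
The probability bound follows from $\pi_lz^2\ge\MV_j(y)$.

(ii) Fix a partition of the sample indices into two sets of sizes $n_1,n_2$. A weighted mean minimizes the weighted sum of squares, so its empirical index satisfies
$$n\widehat\MV\le\sum_{l=1}^2n_l\|\widehat F_{jl}-F_j\|_\infty^2.$$
The two terms are independent, and by (F1) the exponential of each has mean at most $3$. For a fixed ordering $\sigma$ of the sample, let $U_j(\sigma)$ be the largest empirical index over its $n-1$ cuts. It follows that
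\begin{equation}\label{null}
\PP\{U_j(\sigma)\ge5/N\}\le9np^{-5}.
\end{equation}
If $\sigma$ orders the responses, then $\widehat\omega_j\le U_j(\sigma)$. Conditioning on the responses and summing over $j$ proves (ii).

(iii) Let $k=\lceil N\log n\rceil$, so that $n!\le p^k$. For fixed $\sigma$ the variables $U_j(\sigma)$ are independent. Take a union bound over all orderings and all sets of $k$ features. By (\ref{null}),
$$\PP(|\widehat\D|\ge k)\le n!\,p^k(9np^{-5})^k\le(9np^{-3})^k\le1/p.\eqno\Box$$

\noindent{\bf Proof of Theorem 2}
(i) By Lemma 3(i), except with probability $7/p$, the set $\widehat\D$ contains every $j$ with $\omega_j>128/N$. By Theorem 1(i) these include $\D_t$. If $\theta_j=0$, then $X_j$ is independent of $Y$. Lemma 3(ii) and (iii) give the other assertions.

(ii) Return to the proof of Theorem 1(i), with $v=1$ and the value of $L$ chosen there. Let $w_1<\cdots<w_{S-1}$ be the $l/S$ quantiles of $W$, and let $h$ be the error density. Since $\PP\{|f(X)|\le2\}\ge3/4$, the density of $W$ on $[-2L,2L]$ is at least $\frac34\min_{|z|\le2L+2}h(z)$. Each slice thus meets $[-2L,2L]$ in an interval of length at most $C/S$.

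Replace $g_b$ on each slice by one of its values there. The resulting left-continuous step function $\bar g_b$ has no larger total variation, jumps only at the $w_l$, and satisfies $\|\bar g_b-g_b\|_\infty\le C/S$. The replacement changes $\Gamma_b^{(l)}$ by at most $CS^{-1}\int|h^{(l)}|$. For $S\ge S_0$, with $S_0\ge3$ large enough, (\ref{Gamma}) therefore holds with $2\eta$ in place of $\eta$. Steps 3 and 4 now give, for some $l$,
$$\|H(\cdot,w_l)\|_\nu\ge c\,\theta_j^m.$$

For each $j\in\D_t$, apply Lemma 3(i) at this cut. Except with total probability $7/p$, we get $\|\widehat H_j\{\cdot,T(w_l)\}\|_{\widehat F_j}\ge c\theta_j^m$. Moving one observation across a cut changes $\widehat H_j$ by at most $1/n$. By (F1), except with probability $2p^{-2}$, moving the cuts to the positions $\lfloor ln/S\rfloor$ thus changes every $\widehat H_j$ by at most $2N^{-1/2}$. Merging slices cannot increase the MV index. Hence
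$$\widehat\FMV_j\ge\widehat\MV_j^{(S)}\ge4(c\theta_j^m-2N^{-1/2})_+^2\ge10S^3/N,\qquad j\in\D_t,$$
if the constant in $t$ is large enough.

On the other hand, $\|\widehat H_j(\cdot,y)\|_{\widehat F_j}^2\le\widehat\omega_j/4$ for all $j$ and $y$. A slice $(y',y'']$ of the $k$-slice scheme has empirical probability $\widehat\pi\ge1/(2k)$. Its contribution to the index is
$$\|\widehat H_j(\cdot,y'')-\widehat H_j(\cdot,y')\|_{\widehat F_j}^2/\widehat\pi\le2k\widehat\omega_j.$$
So $\widehat\FMV_j\le2S^3\widehat\omega_j$. By Lemma 3(iii), except with probability $1/p$, fewer than $N\log n$ scores reach $10S^3/N$. This proves (ii).

(iii) The variable $Z_j=(\Sigma^{-1}X)_j$ is independent of $X_{-j}$, and $X$ is a linear function of $(Z_j,X_{-j})$. Standardize $Z_j$ and whiten $X_{-j}$. Then $f$ becomes a polynomial of degree at most $d$ in independent standard normal variables, and the total effect of $Z_j$ is $\theta_j$. Apply Theorem 1(i) and Lemma 3(i) and (ii), as in part (i). \hfill$\Box$

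\medskip
The next lemma contains the lower bounds. That a weak regression signal can imitate noise is familiar from linear models (Verzelen, 2012). Step 2 of the proof adapts the soft covering argument of information theory (Wyner, 1975; Hou \& Kramer, 2013). Write $\mu_4=E\xi^4$, and $\var\,Q(\xi)=E|Q(\xi)-EQ(\xi)|^2$ for complex $Q$.

\begin{lemma}
There are absolute constants $c_0\in(0,1/32]$ and $n_0$ with the following property. Let $n\ge n_0$ and $p\ge n^3$. Let $Q$ be a complex polynomial of degree at most $m$ such that $u=|Q|^2-1$ is nonnegative on the support of $\nu$. Suppose that $1\le k\le n$ is an integer with $2k(m+1)\le s$, and that
$$0<\alpha\le\frac{c_0}{\mu_4}\min(1,k/N),\qquad Eu(\xi)^2\le\min\{1,(8\alpha^2N)^{-1}\}.$$
Then $\theta^*\ge\alpha\,\var\,Q(\xi)$.
\end{lemma}

\noindent{\bf Proof of Lemma 4}
Write $Q=Q_1+{\rm i}Q_2$ with real polynomials $Q_1,Q_2$. Draw $J$ uniformly from the first $\lfloor p/2\rfloor$ features. Among the others fix $2k$ disjoint groups of size $M=\lfloor p/(4k)\rfloor$, and independently draw one index $K_l$ uniformly from each. Set
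$$f(X)=\sqrt{\alpha/k}\,\Big\{Q_1(X_J)\sum_{l\le k}X_{K_l}+Q_2(X_J)\sum_{l>k}X_{K_l}\Big\}.$$
This polynomial has total degree at most $m+1\le d$, degree at most $m\le r$ in each feature, and at most $2k(m+1)$ monomials. Its variance is $\alpha E|Q(\xi)|^2\le2\alpha\le1$. Hence $f\in\mathcal F_s$, and $\theta_J=\alpha\,\var\,Q(\xi)$.

Write $\mathcal I$ for mutual information and $\mathbf Y$ for the response vector. Compare the law of the data given $J=j$ with the law under which $\mathbf Y\sim\mathcal N\{0,(1+\alpha)I_n\}$ independently of the design. Their Kullback--Leibler divergence does not depend on $j$, and it bounds $\mathcal I(J;{\rm data})$. Fix $J=j$, let $\mathbf x$ be column $j$ of the design, and let $\mathbf B_l$ be the $n\times M$ design matrix of group $l$. Given $\mathbf x$ alone, the responses are independent. The chain rule gives
\begin{equation}\label{info}
\mathcal I(J;{\rm data})\le nE\,{\rm KL}\{\mathcal L(Y\mid X_j)\,\|\,\mathcal N(0,1+\alpha)\}+\mathcal I(\mathbf Y;\mathbf B_1,\ldots,\mathbf B_{2k}\mid\mathbf x).
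\end{equation}

{\sl Step 1: the marginal term.} Given $X_j=x$, the response has the law of $\sqrt\alpha\{Q_1(x)Z_1+Q_2(x)Z_2\}+\epsilon$, where $Z_1,Z_2$ are independent normalized sums of $k$ variables with law $\nu$. Its mean is zero and its variance is $\sigma_x^2=1+\alpha+\alpha u(x)$. Its divergence from $\mathcal N(0,1+\alpha)$ is therefore the sum of its divergence from $\mathcal N(0,\sigma_x^2)$ and that of $\mathcal N(0,\sigma_x^2)$ from $\mathcal N(0,1+\alpha)$.

Couple $Z_1,Z_2$ independently with normal variables by (F4). Convexity of the divergence and ${\rm KL}\{\mathcal N(z,1)\|\mathcal N(z',1)\}=(z-z')^2/2$ bound the first divergence by $C\mu_4\alpha|Q(x)|^2/k$. The second is at most $\alpha^2u(x)^2/4$, since $z-\log(1+z)\le z^2/2$ for $z\ge0$. The first term of (\ref{info}) is thus at most
$$C\mu_4n\alpha/k+(\log p)/32.$$

{\sl Step 2: the information in the other features.} The pairs $(\mathbf B_l,K_l)$ are independent of each other and of $\mathbf x$. By the chain rule, the second term of (\ref{info}) is at most
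$$\sum_{l=1}^{2k}\mathcal I\{\mathbf Y;\mathbf B_l\mid\mathbf x,(\mathbf B_h,K_h)_{h\ne l}\}.$$
Fix $l$ and subtract the known contributions of the other groups from $\mathbf Y$. What remains is $\mathbf Y'=\mathbf a\circ\mathbf z_K+\boldsymbol\epsilon$. Here $\mathbf z_1,\ldots,\mathbf z_M$ are the columns of $\mathbf B_l$, the index $K$ is uniform, and $\circ$ is the entrywise product. The weights are $a_i=\sqrt{\alpha/k}\,Q_b(x_i)$, with $b=1$ if $l\le k$ and $b=2$ otherwise.

Let $\phi$ be the standard normal density on $\mathbb R^n$. For fixed $\mathbf a$, put $\bar\phi(\mathbf y)=E\phi(\mathbf y-\mathbf a\circ\mathbf z_1)$. Jensen's inequality over the unused columns bounds the $l$th information by
$$E\log\frac{M^{-1}\sum_h\phi(\mathbf Y'-\mathbf a\circ\mathbf z_h)}{\bar\phi(\mathbf Y')}\le E\log\Big\{1+\frac{\phi(\boldsymbol\epsilon)}{M\bar\phi(\mathbf Y')}\Big\}.$$
The entries of $\mathbf z_1$ are standardized, so Jensen's inequality also gives $\bar\phi(\mathbf y)\ge\phi(\mathbf y)e^{-|\mathbf a|^2/2}$. Hence
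$$\frac{\phi(\boldsymbol\epsilon)}{\bar\phi(\mathbf Y')}\le\exp\big\{\langle\mathbf a\circ\mathbf z_K,\boldsymbol\epsilon\rangle+\tfrac12|\mathbf a\circ\mathbf z_K|^2+\tfrac12|\mathbf a|^2\big\}.$$
The mean of the right side over $\boldsymbol\epsilon$ is at most $e^V$, where $V=\sum_ia_i^2(z_{Ki}^2+1)$. By concavity, the $l$th information is at most $E\log(1+e^V/M)$.

The summands of $V$ are independent, $E|Q(\xi)|^2\le2$ and $E|Q(\xi)|^4\le4$. Thus
$$EV\le4n\alpha/k\le(\log p)/8,\qquad\var\,V\le16\mu_4n\alpha^2/k^2.$$
The function $z\mapsto\log(1+e^z/M)$ is increasing and $1$-Lipschitz, and $(z-z_0)_+\le z^2/(4z_0)$ for $z_0>0$. For $\log p\ge2$ we obtain
$$E\log(1+e^V/M)\le\frac{p^{1/4}}M+E\Big(V-\frac{\log p}4\Big)_+\le\frac{p^{1/4}}M+\var\,V.$$
Sum over $l$, using $M\ge p/(8k)$ and $k\le p^{1/3}$. The second term of (\ref{info}) is then at most $16+32\mu_4n\alpha^2/k$.

{\sl Step 3: conclusion.} We have $\mu_4n\alpha/k\le c_0\log p$. If $c_0$ is small enough, Steps 1 and 2 give $\mathcal I(J;{\rm data})\le16+(\log p)/16$. Fano's inequality for a list of size $n$ yields
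\begin{equation}\label{fano}
\PP(J\in\widetilde\D)\le\frac{\mathcal I(J;{\rm data})+\log2}{\log(\lfloor p/2\rfloor/n)}<\frac12
\end{equation}
for $n\ge n_0$, because the denominator is at least $(\log p)/2$. So for every $t<\alpha\,\var\,Q(\xi)$ and every $\widetilde\D$, some $f\in\mathcal F_s$ has $\PP_f(\D_t\subset\widetilde\D)<1/2$. \hfill$\Box$

\medskip
It remains to find a polynomial whose argument moves while its modulus stays nearly constant. The one in part (i) below is the maximally flat filter polynomial of Butterworth (1930).

\begin{lemma}
{\rm (i)} For $0<\rho\le(16m\sqrt{\mu_4})^{-1}$ there is a complex polynomial $Q$ of degree $m$ with $|Q(x)|^2=1+(\rho x)^{2m}$ for real $x$ and $\var\,Q(\xi)\ge m^2\rho^2/72$.

{\rm (ii)} If (C3) fails, there is a complex polynomial $Q$ of degree at most $m$ with $|Q(\xi)|=1$ almost surely and $\var\,Q(\xi)>0$.
\end{lemma}

\noindent{\bf Proof of Lemma 5}
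(i) Let $\lambda_l=\exp\{{\rm i}\pi(2l-1)/(2m)\}$, $l=1,\ldots,m$, be the roots of $1+z^{2m}$ in the upper half-plane. Then $Q(x)=\prod_l(1-\rho x/\lambda_l)$ has the stated modulus. A continuous argument $\varphi$ of $Q$ satisfies
$$\varphi'(x)=\rho\sum_l\frac{{\rm Im}\,\lambda_l}{|\lambda_l-\rho x|^2},\qquad\sum_l{\rm Im}\,\lambda_l=\frac1{\sin\{\pi/(2m)\}}\in[2m/\pi,m].$$
Put $R=4\sqrt{\mu_4}$, so that $m\rho R\le1/4$. On $[-R,R]$ we have $m\rho/3\le\varphi'\le2m\rho$, and $\varphi$ varies by at most one. Since $|Q|\ge1$, for $x,x'\in[-R,R]$,
$$|Q(x)-Q(x')|\ge|e^{{\rm i}\varphi(x)}-e^{{\rm i}\varphi(x')}|\ge m\rho|x-x'|/6.$$
Let $\xi'$ be an independent copy of $\xi$. Then $E(\xi-\xi')^2=2$ and $E(\xi-\xi')^4\le8\mu_4$. The event $\max(|\xi|,|\xi'|)>R$ has probability at most $2/R^2$, so by the Cauchy--Schwarz inequality it contributes at most one to $E(\xi-\xi')^2$. The claim follows from $\var\,Q(\xi)=E|Q(\xi)-Q(\xi')|^2/2$.

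(ii) Let the support have $h$ points, $2\le h\le2m$, and put $m'=\lceil h/2\rceil$. Then $m'\le m$ and $m'<h$. Choose a real monic polynomial $\Pi$ of degree $2m'$ that vanishes on the support. For small $\beta>0$, the polynomial $1+\beta\Pi$ is positive on $\mathbb R$. Taking one root from each conjugate pair writes it as $|Q|^2$, with $Q$ of degree $m'$. As $1\le m'<h$, this $Q$ is not constant on the support. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem 3}
Put $\kappa=\min(1,s/N)$. Under (C3) the claimed rate is $\min\{\kappa,\kappa^{1-1/m}N^{-1/(2m)}\}$.

{\sl Lower bounds.} If $s<2m+2$, take $f(X)=(8N)^{-1/2}X_J$ with $J$ as in Lemma 4. Comparison with a pure noise response gives $\mathcal I(J;{\rm data})\le(\log p)/16$. By (\ref{fano}), $\theta^*\ge1/(8N)\ge c\kappa$.

Otherwise take
$$k=\min\{\lfloor s/(2m+2)\rfloor,\lceil N\rceil\},\qquad\alpha=\frac{c_0}{\mu_4}\min(1,k/N)\asymp\kappa.$$
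If (C3) fails, Lemmas 4 and 5(ii) give $\theta^*\ge c\kappa$. If (C3) holds, use Lemma 5(i), for which $Eu(\xi)^2=(\rho\|\xi\|_{4m})^{4m}$. The largest $\rho$ allowed by the two lemmas gives, with $c$ absolute,
\begin{equation}\label{low}
\theta^*\ge c\,\alpha\min\Big[\frac1{\mu_4},\ \frac{m^2}{\|\xi\|_{4m}^2}\min\{1,(8\alpha^2N)^{-1/(2m)}\}\Big].
\end{equation}
This is the required order.

{\sl Upper bounds.} Any selected set of size above $n$ is replaced by the empty set. Let $c_2>0$ be a small constant. If $s\ge c_2N$, then $\kappa\asymp1$. The bound follows from Theorem 2(i) under (C3), since $N\log n\le n/3$, and from $\theta^*\le1$ otherwise.

Suppose that $s<c_2N$. Using the first $n_1=\lfloor n/2\rfloor$ observations, let $\widehat f$ minimize the residual sum of squares over polynomials with the degrees in (C2) and at most $s$ nonconstant monomials. Then $\widehat f-f$ lies in one of at most $(p+1)^{2ds}$ linear spaces, each of dimension at most $2s+1$. Write $\|\cdot\|_{\rm emp}$ for the empirical $L^2$ norm. The least squares inequality bounds $n_1\|\widehat f-f\|_{\rm emp}^2$ by four times the largest squared projection of the error vector on these spaces. A chi-square tail bound therefore gives $\|\widehat f-f\|_{\rm emp}^2\le Cs/N$, except with probability $1/p$.

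We pass to the population norm by the small-ball argument of Koltchinskii \& Mendelson (2015). By Lemma 1 and the Paley--Zygmund inequality, every $h$ in these spaces satisfies $\PP\{|h(X)|\ge\|h\|_2/2\}\ge c$. Within one space, these events form a class of Vapnik--Chervonenkis dimension at most $Cs$. The uniform deviation inequality for such classes and a union bound show that all their empirical frequencies are at least $c-C(s/N)^{1/2}$, except with probability $1/p$. For small $c_2$ this gives $\|h\|_{\rm emp}^2\ge c\|h\|_2^2$ simultaneously for all $h$. Hence, except with probability $2/p$,
$$\|\widehat f-f\|_2^2\le v:=C\kappa\le1.$$

Retain the at most $ds$ features occurring in $\widehat f$. Any other feature has the same total effect in $f$ as in $f-\widehat f$, and this is at most $v$. Thus $\theta^*\le C\kappa$, whether or not (C3) holds.

Under (C3), also apply (\ref{rule}) to the second half of the sample, with response $Y-\widehat f(X)=(f-\widehat f)(X)+\epsilon$. Condition on the first half. By Theorem 1(i) with the above $v$ and by Lemma 3, except with probability $9/p$, this step selects at most $n/3$ features and includes every remaining $j$ with $v^{2-2m}\theta_j^{2m}\ge C/N$. The two steps together select at most $ds+n/3\le n$ features. Therefore $\theta^*\le C\kappa^{1-1/m}N^{-1/(2m)}$. \hfill$\Box$

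\medskip
\noindent{\bf Proof of Theorem 4}
A standard normal error has $\|\epsilon\|_6\le2$. By Theorem 1(ii), $\theta_j>C(d/\|\xi\|_d)^2N^{-1/(2d-2)}$ implies $\omega_j>128/N$, for an absolute $C$. Lemma 3 and $\theta^*\le1$ give the upper bound.

For the lower bound, use (\ref{low}) with $m=d-1$ and $s=\infty$. By (F3), $\mu_4\le C$ and $\|\xi\|_{4m}\le C\|\xi\|_d$, with $C$ absolute. So $\alpha=c_0/\mu_4$ is bounded below by an absolute constant. Finally, $m\ge d/2$, and the inner minimum in (\ref{low}) is at least $N^{-1/(2m)}$ because $8\alpha^2\le1\le N$. \hfill$\Box$

\section*{References}

\begin{description}

\item Andoni, A., Panigrahy, R., Valiant, G., \& Zhang, L. (2014). Learning sparse polynomial functions. {\sl Proc. 25th ACM-SIAM Symp. Discrete Algorithms}, 500-510.

\item Butterworth, S. (1930). On the theory of filter amplifiers. {\sl Experimental Wireless and the Wireless Engineer} {\bf 7}, 536-541.

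\item Carbery, A., \& Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. {\sl Math. Res. Lett.} {\bf 8}, 233-248.

\item Carlstein, E. (1988). Nonparametric change-point estimation. {\sl Ann. Statist.} {\bf 16}, 188-197.

\item Chen, S., \& Meka, R. (2020). Learning polynomials of few relevant dimensions. arXiv:2004.13748.

\item Cui, H., Li, R., \& Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. {\sl J. Am. Statist. Assoc.} {\bf 110}, 630-641.

\item Fan, J., \& Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\sl J. R. Statist. Soc. B} {\bf 70}, 849-911.

\item Fan, Y., Kong, Y., Li, D., \& Lv, J. (2016). Interaction pursuit with feature screening and selection. arXiv:1605.08933.

\item Hao, N., \& Zhang, H. H. (2014). Interaction screening for ultrahigh-dimensional data. {\sl J. Am. Statist. Assoc.} {\bf 109}, 1285-1301.

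\item Homma, T., \& Saltelli, A. (1996). Importance measures in global sensitivity analysis of nonlinear models. {\sl Reliab. Eng. Syst. Saf.} {\bf 52}, 1-17.

\item Hou, J., \& Kramer, G. (2013). Informational divergence approximations to product distributions. {\sl Proc. 13th Canadian Workshop on Information Theory}, 76-81.

\item Jiang, B., \& Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. {\sl Ann. Statist.} {\bf 42}, 1751-1786.

\item Koltchinskii, V., \& Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. {\sl Int. Math. Res. Not.} {\bf 2015}, 12991-13008.

\item Kong, Y., Li, D., Fan, Y., \& Lv, J. (2017). Interaction pursuit in high-dimensional multi-response regression via distance correlation. {\sl Ann. Statist.} {\bf 45}, 897-922.

\item Li, R., Zhong, W., \& Zhu, L. (2012). Feature screening via distance correlation learning. {\sl J. Am. Statist. Assoc.} {\bf 107}, 1129-1139.

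\item Lov\'asz, L., \& Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\sl Random Structures Algorithms} {\bf 30}, 307-358.

\item Mai, Q., \& Zou, H. (2015). The fused Kolmogorov filter: a nonparametric model-free screening method. {\sl Ann. Statist.} {\bf 43}, 1471-1497.

\item Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. {\sl Ann. Probab.} {\bf 18}, 1269-1283.

\item Par\'e, G., Cook, N. R., Ridker, P. M., \& Chasman, D. I. (2010). On the use of variance per genotype as a tool to identify quantitative trait interaction effects. {\sl PLoS Genet.} {\bf 6}, e1000981.

\item Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. {\sl Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 45}, 802-817.

\item Rivlin, T. J. (1990). {\sl Chebyshev Polynomials}, 2nd ed. Wiley, New York.

\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. {\sl Electron. J. Statist.} {\bf 6}, 38-90.

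\item Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. {\sl IEEE Trans. Inform. Theory} {\bf 55}, 5728-5741.

\item Wyner, A. D. (1975). The common information of two dependent random variables. {\sl IEEE Trans. Inform. Theory} {\bf 21}, 163-179.

\item Yan, X.-D., \& Tang, N.-S. (2016). Fused mean-variance filter for feature screening. arXiv:1612.08363.

\item Zhu, L. P., Li, L., Li, R., \& Zhu, L. X. (2011). Model-free feature screening for ultrahigh-dimensional data. {\sl J. Am. Statist. Assoc.} {\bf 106}, 1464-1475.

\end{description}

\end{document}
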